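# Exponential Lower Bounds for Denoising and Transport with Input Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

By treating the hidden units of an input convex neural network (ICNN) as variables of a convex program, we bound what its gradient can estimate. For every signal with hypercontractive marginals observed in Gaussian noise, we prove that an ICNN with $s$ units in dimension $N$ reduces the mean squared error by at most $\mathrm{polylog}(sN)$ times as much as the best linear filter. This holds for any depth, any real weights and any convex activations, and also when the ICNN serves as a regularizer. For noisy rank-one $n\times n$ matrices, an explicit convex quartic potential and a polynomial-size unconstrained network with one hidden layer both have vanishing relative error, while ICNNs need $\exp(n^{\Omega(1)})$ units to do appreciably better than the zero estimate. We obtain related bounds for optimal transport.

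## 1 Introduction

Input convex neural networks (ICNNs) [1] are feed-forward networks whose weights and activations are restricted so that the output is convex in the input. They are widely used to learn optimal transport maps [12, 15], denoisers [7] and regularizers [16].

These uses are well founded. The optimal transport map for the quadratic cost is the gradient of a convex function [3]. So is the Bayes estimate of a signal $S$ from $Y=S+Z$ with standard Gaussian noise $Z$, because
$$\mathbb E[S\mid Y=y]=\nabla_y\log\mathbb E\exp\big(\langle S,y\rangle-|S|^2/2\big).$$
ICNNs are universal approximators of convex functions and their gradients [12], so nothing is lost when size is unlimited.

At practical sizes, however, ICNN-based solvers have been observed to underperform unconstrained ones [14]. Recent work proves exponential size lower bounds for piecewise linear ICNNs that must be correct, exactly or approximately, on every input [10, 11]. This leaves open the question that matters for learning: *can convexity by construction cost exponential size when we only ask for nontrivial mean squared error on a data distribution?* We show that it can, on one of the simplest models in statistics.

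**Contributions:** In this paper,

1. We prove that, for hypercontractive signals, the error reduction of an ICNN denoiser exceeds that of the Wiener filter by at most a polylogarithmic factor in its size (Thm. 1). The bound also covers ICNN regularizers and quadratic programming layers.
2. We give a rank-one model in which a convex quartic potential and a small unconstrained network have relative error $O(n^{-1/2})$, while every ICNN with $\exp(o(n^{1/12}))$ units has relative error $1-o(1)$. Such ICNNs also fail to approximate the optimal transport map from noisy to clean data (Cor. 2).
3. We prove that transporting a standard Gaussian to rank-one sign matrices, with relative Wasserstein error $\delta\ge n^{-1/2}$, requires $\exp(\Omega(\delta^{-2/3}))/\mathrm{poly}(n)$ units (Thm. 2).

Our argument has three steps. (1) The multipliers of the lifted program express $\langle\nabla g(x)-\nabla g(y),x-y\rangle$ as a sum of nonnegative terms, each of which sees one of the two points through a single number. (2) A short sum of such terms correlates only weakly with an inner product of independent random vectors. (3) A good denoiser produces a strong correlation of this kind on two observations that share most of their noise but have independent signals.

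### 1.1 Related Work

**(1) ICNNs vs. Unconstrained Networks:** Gagneux et al. [9] study convex ReLU networks that are not ICNNs of the same architecture. Hertrich & Loho [10] bound the size of maxout ICNNs from below by extension complexity. They deduce that approximating maximum weight matching within a factor $1+\epsilon$ on all nonnegative inputs needs $2^{\Omega(\min\{n,1/\epsilon\})}$ units. Hertrich & Stargalla [11] separate maxout ICNNs exponentially from unconstrained networks for exact representation. These are the closest results to ours. To our knowledge, no earlier separation holds for the mean squared error of the gradient, or for arbitrary activations with unbounded weights.

**(2) Worst Case vs. Average Case:** Hidden units appear as variables of a convex program in [1] for ICNNs and in Zhang & Brand [21] for general ReLU networks. Our Prop. 1 applies duality to such a program, and is a nonlinear analogue of the slack factorization of Yannakakis [20]. Limiting nonnegative factorizations by concentration inequalities is an established technique. Chan et al. [4] use it for constraint satisfaction, and Fawzi [8] for polyhedral approximation of the semidefinite cone; see also [2, 13]. Our Lemma 2 belongs to this line. The additions here are its uniformity over activations and the coupling in Thm. 1, which turns it into a risk bound without assuming that the network is accurate at any particular input.

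**(3) Polyhedral vs. Spectral Regularization:** Chandrasekaran & Jordan [5] give upper bounds on the risk of denoising rank-one sign matrices by projection onto convex relaxations. Soh & Chandrasekaran [19] propose learning semidefinite regularizers in place of the polyhedral ones produced by dictionary learning. Our results give an unconditional statistical separation between the two kinds.

## 2 Monotonicity Certificates for Input Convex Networks

### 2.1 Problem Setup

**Key Notations:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ for a random scalar or vector $U$. The dimension is $N\ge2$. All maps are Borel, and $c,C>0$ are absolute constants.

**Network Architectures:** An ICNN with $s\ge1$ units computes
$$h_k=r_k(x,h_{<k})+\psi_k\big(z_k(x,h_{<k})\big),\quad k=1,\dots,s,\qquad g(x)=\ell(x,h).\tag{1}$$
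Here $r_k,z_k,\ell$ are affine with arbitrary real coefficients, and each $\psi_k:\mathbb R\to\mathbb R$ is convex. We require that $\ell$ and each $r_k+\psi_k(z_k)$ be nondecreasing in every $h_j$. We write $h(x)$ and $z_k(x)$ for the values in the forward pass.

This includes the usual ICNNs with ReLU, softplus or ELU activations, all skip connections, and squares of affine functions of the input. It also includes maxout and log-sum-exp units with two arguments; for example, $\max(a,b)=b+(a-b)_+$. On the null set where $g$ is not differentiable, $\nabla g$ denotes the subgradient of least norm.

**Denoising Objective:** We observe $Y=S+Z$, where $S$ is centered with covariance $\Sigma$ and $Z\sim\mathcal N(0,I_N)$ is independent of $S$. The *gain* and the *relative error* of a denoiser $T$ are
$$\mathcal G(T)=\mathbb E|S|^2-\mathbb E|T(Y)-S|^2,\qquad \mathcal R(T)=\frac{\mathbb E|T(Y)-S|^2}{\mathbb E|S|^2}.$$
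The best linear denoiser is the Wiener filter $\Sigma(I+\Sigma)^{-1}y$. Its gain is
$$\Gamma=\operatorname{tr}\big(\Sigma^2(I+\Sigma)^{-1}\big).$$

### 2.2 Lifting the Hidden Units

Relax the equations in Eq. 1 to inequalities. By monotonicity and induction on $k$, every feasible $h$ satisfies $h\ge h(x)$. Hence
$$g(x)=\min_h\big\{\ell(x,h):\ r_k(x,h_{<k})+\psi_k(z_k(x,h_{<k}))\le h_k\ \ \forall k\big\}.\tag{2}$$
The program is jointly convex in $(x,h)$, so $g$ is convex.

**Proposition 1.** *For every $u$ and $v\in\partial g(u)$ there are $\mu_k\ge0$ and $d_k\in\partial\psi_k(z_k(u))$, Borel in $(u,v)$, such that for all $x$,*
$$g(x)-g(u)-\langle v,x-u\rangle=\sum_{k=1}^s\mu_k\Big[\psi_k(z_k(x))-\psi_k(z_k(u))-d_k\big(z_k(x)-z_k(u)\big)\Big].\tag{3}$$

*Proof.* The point $(u,h(u))$ minimizes $\ell(x,h)-\langle v,x\rangle$ under the constraints of Eq. 2. Slater's condition holds, since we can choose $h_1,h_2,\dots$ large enough in turn. The Karush–Kuhn–Tucker (KKT) theorem [18, §28] gives $\mu_k\ge0$ and $d_k\in\partial\psi_k(z_k(u))$ for which the affine function
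$$\ell(x,h)-\langle v,x\rangle+\sum_k\mu_k\big(r_k(x,h_{<k})+d_kz_k(x,h_{<k})-h_k\big)$$
is constant. On a forward pass, $r_k-h_k=-\psi_k(z_k)$. Equating the values at $(x,h(x))$ and $(u,h(u))$ gives Eq. 3.

The tuples $(u,v,\mu,d)$ satisfying these conditions form a closed set. A closed subset of a product of Euclidean spaces has a Borel section over its projection. ∎

### 2.3 Our Certificate

**Definition 1 (Monotonicity Certificate).** A map $T:\mathbb R^N\to\mathbb R^N$ has a *certificate of size $s$* if, for all $x,y$,
$$\langle T(x)-T(y),x-y\rangle=W(x,y)+W(y,x),\qquad W(x,y)=\sum_{k=1}^s\varphi_k(z_k(x),y).$$
Here the $z_k:\mathbb R^N\to\mathbb R$ are arbitrary, and each $\varphi_k:\mathbb R\times\mathbb R^N\to[0,\infty)$ is convex in its first argument.

**Proposition 2.** *Let $g$ be an ICNN with $s$ units.*

1. *The gradient $T=\nabla g$ has a certificate of size $s$.*
2. *The proximal map $T(y)=\arg\min_u\{\frac12|u-y|^2+g(u)\}$ has a certificate of size $N+s$.*
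3. *Let $T(y)=Pw(y)$, where $w(y)$ minimizes $\frac12|Pw-y|^2+\frac12|Qw|^2+\langle e,w\rangle$ subject to $Aw\le b$, and assume that the minimum is always attained. If $Q$ and $A$ have $m$ rows in total, then $T$ has a certificate of size $N+m$.*

*Proof.* 1. Let $W(x,y)$ be Eq. 3 with $(u,v)=(y,\nabla g(y))$. Each summand is a nonnegative convex function of $z_k(x)$.

2\. We have $v(y):=y-T(y)\in\partial g(T(y))$. Take
$$W(x,y)=\tfrac12|T(x)-T(y)|^2+g(T(x))-g(T(y))-\langle v(y),T(x)-T(y)\rangle.$$
Expand the first term by coordinates and the rest by Eq. 3.

3\. Choose $w(y)$ and its KKT multiplier $\mu(y)\ge0$ measurably, and let $\rho(y)=b-Aw(y)\ge0$. Then
$$P^\top y=(P^\top P+Q^\top Q)w(y)+e+A^\top\mu(y),\qquad\langle\mu(y),\rho(y)\rangle=0.$$
Subtract the first equation at $y$ from the one at $x$, and take the inner product with $w(x)-w(y)$. This gives a certificate with
$$W(x,y)=\tfrac12|T(x)-T(y)|^2+\tfrac12|Qw(x)-Qw(y)|^2+\sum_k\mu_k(y)\,(\rho_k(x))_+.\qquad∎$$

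Part 3 includes the Lasso in any dictionary, total variation denoising, projection onto a polyhedron with a small extended formulation, and regularization by the lifted ReLU penalty of [21].

## 3 Denoising Rank-One Matrices

Our test case is
$$Y=S+Z\in\mathbb R^{n\times n},\qquad S=\sigma ab^\top,\tag{4}$$
with $a,b$ independent and uniform on $\{\pm1\}^n$, $n\ge2$ and $n^{-1/2}\le\sigma\le1$. Here $N=n^2$, $\Sigma=\sigma^2I$ and $|S|=\sigma n$. This section records upper bounds for comparison, all by standard arguments.

For an $n_1\times n_2$ standard Gaussian matrix, the operator norm has mean at most $\sqrt{n_1}+\sqrt{n_2}$ and variance at most one. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [6].

### 3.1 Convex Potentials

**Proposition 3.** *In Eq. 4, the following gradients of convex functions have the stated errors.*

1. *The gradient of $\sigma n\|Y\|_{\rm op}$ has $\mathcal R\le40/(\sigma^2n)$.*
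2. *The projection onto the nuclear norm ball of radius $\sigma n$ has $\mathcal R\le2/(\sigma\sqrt n)$.*
3. *The optimal transport map from the law of $Y$ to the law of $S$ has $\mathcal R\le4/(\sigma\sqrt n)$.*
4. *For $\sigma=n^{-1/4}$, the gradient $YY^\top Y/(\sigma n)^2$ of $|YY^\top|^2/(4\sigma^2n^2)$ has $\mathcal R=O(n^{-1/2})$.*

*Proof.* We abbreviate $T=T(Y)$.

1\. We have $|T|=|S|$ and $\langle T,Y\rangle\ge\langle S,Y\rangle$, and $T-S$ has rank at most two. Hence
$$|T-S|^2=2\langle S-T,S\rangle\le2\langle T-S,Z\rangle\le2\sqrt2\,|T-S|\,\|Z\|_{\rm op}.\tag{5}$$
Thus $\mathbb E|T-S|^2\le8\,\mathbb E\|Z\|_{\rm op}^2\le40n$.

2\. The ball contains $S$, so $|T-S|^2\le\langle T-S,Z\rangle$. The right side has mean at most $2\sigma n^{3/2}$.

3\. Optimality gives $\mathbb E\langle T,Y\rangle\ge\mathbb E\langle S,Y\rangle=\sigma^2n^2$. Since $T$ has the law of $S$, we get $\mathbb E|T-S|^2\le2\,\mathbb E\langle T,Z\rangle\le4\sigma n^{3/2}$.

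4\. The potential is a multiple of the fourth power of the Schatten 4-norm, so it is convex. Expanding the product and using $SS^\top S=(\sigma n)^2S$ gives
$$|T-S|\le3\|Z\|_{\rm op}+\frac{3\|Z\|_{\rm op}^2}{\sigma n}+\frac{\sqrt n\,\|Z\|_{\rm op}^3}{(\sigma n)^2}.$$
Hence $\|T-S\|_2=O(\sqrt n)$, while $|S|=n^{3/4}$. ∎

### 3.2 Networks

**Proposition 4.** *In Eq. 4:*

1. *For $\sigma=n^{-1/4}$, some unconstrained ReLU network with one hidden layer of width $O(n^6)$ has $\mathcal R=O(n^{-1/2})$.*
2. *For every integer $1\le m\le n$, the gradient of some ICNN with at most $n^216^m$ units has $\mathcal R\le80/(\sigma^2m)$.*

*Proof.* 1. Each entry of $YY^\top Y$ is a sum of $n^2$ triple products, and
$$xyz=\tfrac1{24}\sum_{\alpha,\beta\in\{\pm1\}}\alpha\beta\,(x+\alpha y+\beta z)^3.$$
Interpolate $t^3$ linearly at the multiples of $1/n$ in $[-n,n]$, and extend by constants. This takes $2n^2+1$ ReLUs and has error at most $2(1+t^4)/n$.

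The entries of $Y$ have bounded eighth moments, so each triple product has $L^2$ error $O(1/n)$. The map of Prop. 3(4) is therefore computed with $L^2$ error $O(n^2/(\sigma n)^2)=O(\sqrt n)$.

2\. Split the rows and the columns into groups of sizes in $[m,2m)$. Let $g$ be the sum, over blocks $I\times J$, of $\max_{a',b'}\sigma a'^\top Y_{IJ}b'$, where $a',b'$ range over sign vectors. Each maximum takes at most $16^m$ units. Eq. 5 applies in each of the at most $(n/m)^2$ blocks and bounds its mean squared error by $80m$. ∎

## 4 Lower Bound Analysis

### 4.1 Preliminaries

For a size $s$ and a dimension $N$, we fix throughout
$$p=\big\lceil\log_2(4sN^{16})\big\rceil.\tag{6}$$

**Definition 2 (Weak Moment).** For a random vector $U\in\mathbb R^N$, let $\kappa(U)=\sup_{|\theta|=1}\|\langle U,\theta\rangle\|_p$.

Minkowski's inequality applied to $\sum_iU_i^2$ gives, for $2\le q\le p$,
$$\|U\|_q^2\le\sum_i\|U_i\|_q^2\le N\kappa(U)^2.\tag{7}$$

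**Lemma 1 (Hypercontractivity [17, Ch. 9 and 11]).** *If $f$ is a polynomial of degree at most $q$ in independent uniform signs, or in independent standard Gaussians, then $\|f\|_p\le(p-1)^{q/2}\|f\|_2$.*

In particular, $\kappa(U)\le\sqrt p$ for a standard Gaussian $U$, and $\kappa(ab^\top)\le p$.

### 4.2 Theoretical Results

**Lemma 2.** *Let $\xi,\zeta$ be independent random elements. Let $U=U(\xi)$ and $V=V(\zeta)$ be vectors in $\mathbb R^N$ with finite weak moments. Let $W=\sum_{k=1}^s\varphi_k(z_k(\xi),\zeta)$, where the $z_k$ are real valued and each $\varphi_k\ge0$ is convex in its first argument. If $\|W\|_{4/3}<\infty$, then*
$$\big|\mathbb E[W\langle U,V\rangle]\big|\le\kappa(U)\kappa(V)\Big(129\,\mathbb EW+\frac{\|W\|_{4/3}}N\Big).$$

*Proof.* By scaling, assume $\kappa(U)=\kappa(V)=1$. Consider the *threshold events* $\{z_k(\xi)<t\}$ and $\{z_k(\xi)>t\}$ for $t\in[-\infty,\infty]$. They form $2s$ chains under inclusion. For such an event $F$, put $m(F)=\mathbb E[U\mathbf 1_F]$.

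Call $F$ *large* if $\mathbb P(F)\ge2^{-p}$, and *small* otherwise. Each chain is nested, so the union $\Omega_0$ of all small events has probability at most $2s\,2^{-p}$. For large $F$, Hölder's inequality gives
$$|m(F)|=\sup_{|\theta|=1}\mathbb E[\langle U,\theta\rangle\mathbf 1_F]\le\mathbb P(F)^{1-1/p}\le2\,\mathbb P(F).$$

*Step 1: a finite net.* In each chain, group the large events by the value of $\lceil8^p\,\mathbb P(F)\rceil$, and choose one representative from each nonempty group. There are at most $2s\,8^p\le16^p$ representatives.

A large event $F$ and its representative $F'$ are nested, so $\mathbb P(F\triangle F')\le8^{-p}$. Hence $\mathbb P(F')\le2\,\mathbb P(F)$. By Cauchy–Schwarz, $|m(F)-m(F')|\le8^{-p/2}$.

*Step 2: a bound for all threshold events.* Call $\zeta$ *good* if $|V|\le2\sqrt N$ and $|\langle m(F'),V\rangle|\le32|m(F')|$ for every representative $F'$. By Eq. 7 and Markov's inequality for $p$-th moments,
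$$\mathbb P(\zeta\text{ is not good})\le2^{-p}+16^p\,32^{-p}=2\cdot2^{-p}.$$
For good $\zeta$ and large $F$, using $2\sqrt N\le2^{p/2}$, we get
$$|\langle m(F),V\rangle|\le64\,\mathbb P(F')+2\sqrt N\,8^{-p/2}\le129\,\mathbb P(F).$$
Small events lie in $\Omega_0$. Therefore, for good $\zeta$ and every threshold event $F$,
$$\big|\mathbb E_\xi[\mathbf 1_F\langle U,V\rangle]\big|\le\mathbb E_\xi\big[\mathbf 1_F\,(129+\mathbf 1_{\Omega_0}|U||V|)\big].\tag{8}$$

*Step 3: integration over levels.* Fix a good $\zeta$ and write $\varphi_k=\int_0^\infty\mathbf 1\{\varphi_k>t\}\,dt$. By convexity, each event $\{\varphi_k(z_k(\xi),\zeta)>t\}$ is a disjoint union of at most two threshold events. By Fubini's theorem, for almost every good $\zeta$, Eq. 8 holds with $W$ in place of $\mathbf 1_F$. For the other $\zeta$ we use $|\langle U,V\rangle|\le|U||V|$. This gives
$$\big|\mathbb E[W\langle U,V\rangle]\big|\le129\,\mathbb EW+\mathbb E\big[W|U||V|\mathbf 1_\Omega\big],$$
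where $\Omega=\Omega_0\cup\{\zeta\text{ is not good}\}$ has probability at most $4s\,2^{-p}\le N^{-16}$.

By Hölder's inequality, independence and Eq. 7, the last term is at most
$$\|W\|_{4/3}\,\|U\|_8\,\|V\|_8\,\mathbb P(\Omega)^{1/8}\le\|W\|_{4/3}/N.\qquad∎$$

**Theorem 1.** *Let $T$ have a certificate of size $s$, and let $p$ be as in Eq. 6. Suppose that $S$ is centered, $1\le\mathbb E|S|^2<\infty$, and*
$$\|\langle S,\theta\rangle\|_p\le K\,\|\langle S,\theta\rangle\|_2\qquad\text{for all }\theta\in\mathbb R^N.$$
*Then $\mathcal G(T)\le C\,p^2K^4\,\Gamma$, where $\Gamma$ is the gain of the Wiener filter.*

*Proof.* Let $\tau=\|T(Y)\|_2$. We may assume $\tau<\infty$, since otherwise the gain is $-\infty$. Orthogonal changes of coordinates preserve certificates, so we may assume $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Put $M=516\sqrt p\,K$ and
$$I=\{i:0<\lambda_i\le M^{-2}\},\qquad J=\{i:\lambda_i>M^{-2}\}.$$
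Define
$$A_I=\sum_{i\in I}\mathbb E[T_i(Y)S_i],\qquad A_J=\sum_{i\in J}\mathbb E[T_i(Y)S_i],\qquad B=\sum_{i\in I}\lambda_i\,\mathbb E[T_i(Y)Z_i].$$
Then $\mathcal G(T)=2(A_I+A_J)-\tau^2$. Since $\Gamma=\sum_i\lambda_i^2/(1+\lambda_i)$, Cauchy–Schwarz gives
$$|A_J|\le\tau\Big(\sum_{i\in J}\lambda_i\Big)^{1/2}\le\tau\sqrt{(1+M^2)\Gamma},\qquad|B|\le\tau\Big(\sum_{i\in I}\lambda_i^2\Big)^{1/2}\le\tau\sqrt{2\Gamma}.\tag{9}$$
It remains to bound $A_I$.

*Step 1: the coupling.* For $i\in I$, set $\epsilon_i=M\sqrt{\lambda_i}\le1$ and $V_i=S_i/\sqrt{\lambda_i}$. For $i\notin I$, set $\epsilon_i=V_i=0$. Then $\kappa(V)\le K$.

Take standard Gaussian vectors $Z^0,U,U'$ and a copy $S'$ of $S$, with all five vectors independent. Let
$$Z_i=\sqrt{1-\epsilon_i^2}\,Z^0_i+\epsilon_iU'_i,\qquad Y=S+Z,\qquad X_i=S'_i+\sqrt{1-\epsilon_i^2}\,Z^0_i+\epsilon_iU_i.$$
The pair $(X,Y)$ is exchangeable, and $\mathbb E[U'_i\mid S,Z]=\epsilon_iZ_i$. Consequently,
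$$\mathbb E[T_i(X)U_i]=\mathbb E[T_i(Y)U'_i]=\epsilon_i\,\mathbb E[T_i(Y)Z_i].\tag{10}$$
Write $\odot$ for the entrywise product, and put
$$\Delta=\langle T(Y)-T(X),Y-X\rangle,\qquad\text{where}\quad Y-X=\epsilon\odot(U'-U)+S-S'.$$

*Step 2: the size of $\Delta$.* The first inequality of Eq. 7 gives
$$\|Y-X\|_4\le2\big(3^{1/4}M+K\big)\sqrt{\operatorname{tr}\Sigma}\le3M\sqrt{\operatorname{tr}\Sigma}.$$
By Cauchy–Schwarz, $(\operatorname{tr}\Sigma)^2\le\Gamma\,(N+\operatorname{tr}\Sigma)$. Since $\operatorname{tr}\Sigma\ge1$, this implies $\operatorname{tr}\Sigma\le(N+1)\Gamma\le N^2\Gamma$. Hölder's inequality now yields
$$\|\Delta\|_{4/3}\le2\tau\,\|Y-X\|_4\le6MN\tau\sqrt\Gamma.\tag{11}$$

*Step 3: two exact expectations.* All terms below are integrable, since $T(Y)\in L^2$ and the other factors have eighth moments. The vectors $U$ and $S'$ are centered and independent of $Y$. By exchangeability and Eq. 10,
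$$\mathbb E\Delta=2\,\mathbb E\langle T(Y),Y-X\rangle=2\,(A_I+A_J+M^2B).\tag{12}$$

Next we multiply by $\langle U,V\rangle$. In the part of $\Delta$ containing $T(Y)$, integrate over $U$ first. Only the summand $-\epsilon\odot U$ of $Y-X$ contributes, so
$$\mathbb E\big[\langle T(Y),Y-X\rangle\langle U,V\rangle\big]=-\sum_{i\in I}\epsilon_i\,\mathbb E[T_i(Y)V_i]=-MA_I.$$
In the part containing $T(X)$, integrate over $S$ first. Only the summand $S$ contributes, so by Eq. 10,
$$\mathbb E\big[\langle T(X),Y-X\rangle\langle U,V\rangle\big]=\sum_{i\in I}\sqrt{\lambda_i}\,\mathbb E[T_i(X)U_i]=MB.$$
Subtracting,
$$\mathbb E[\Delta\langle U,V\rangle]=-M\,(A_I+B).\tag{13}$$

*Step 4: using the certificate.* We have $\Delta=W(X,Y)+W(Y,X)$, and both summands lie in $[0,\Delta]$. Condition on $Z^0$. Then $(X,U)$ is a function of $(U,S')$, and $(Y,V)$ is a function of the independent pair $(U',S)$. The laws of $U$ and $V$ are unchanged.

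Apply Lemma 2 to $W(X,Y)$, and with the two sides exchanged to $W(Y,X)$. Average over $Z^0$, using Jensen's inequality for the conditional $L^{4/3}$ norms. We obtain
$$\big|\mathbb E[\Delta\langle U,V\rangle]\big|\le\sqrt p\,K\Big(129\,\mathbb E\Delta+\frac{2\|\Delta\|_{4/3}}N\Big).$$
Substituting Eqs. 11–13 and $\sqrt p\,K=M/516$ gives
$$A_I+B\le\tfrac12\,(A_I+A_J+M^2B)+\tfrac{12}{516}\,M\tau\sqrt\Gamma.$$
Rearranging, and using Eq. 9 and $M\ge516$,
$$A_I+A_J\le2A_J+(M^2-2)B+M\tau\sqrt\Gamma\le2M^2\tau\sqrt\Gamma.$$
Hence $\mathcal G(T)\le4M^2\tau\sqrt\Gamma-\tau^2\le4M^4\Gamma$. ∎

**Corollary 1.** *Let $S$ be centered with $\mathbb E|S|^2\ge1$. Suppose that its coordinates are polynomials of degree at most $q$ in independent uniform signs, or in independent standard Gaussians. Then every $T$ with a certificate of size $s$ satisfies $\mathcal G(T)\le Cp^{2q+2}\,\Gamma$.*

*Proof.* By Lemma 1 we can take $K=p^{q/2}$. ∎

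This covers, for example, low-rank matrices and tensors with Gaussian factors, and all their linear images.

**Corollary 2.** *In Eq. 4, let $T$ be the gradient or the proximal map of an ICNN with $s$ units, or a layer as in Prop. 2(3) with $s\ge1$ rows. Then*
$$\mathcal R(T)\ge1-C\sigma^2\log^6(sn).\tag{14}$$
*In particular:*

1. *If $\sigma=n^{-1/4}$ and $\log s=o(n^{1/12})$, then $\mathcal R(T)\ge1-o(1)$. Moreover,*
$$\|T(Y)-T^*(Y)\|_2\ge(1-o(1))\,\|T^*(Y)\|_2$$
*whenever $T^*$ is the Bayes denoiser or one of the four maps in Prop. 3.*
2. *For $13/\sqrt n\le\sigma\le1$, the least size $s^*$ of an ICNN with $\mathcal R(\nabla g)\le1/2$ satisfies*
$$c\,\sigma^{-1/3}-\log n\le\log s^*\le C\sigma^{-2}+2\log n.$$

*Proof.* By Prop. 2, $T$ has a certificate of size at most $s+n^2$, so $p=O(\log(sn))$. We also have $\Gamma\le\sigma^2\,\mathbb E|S|^2$. Cor. 1 with $q=2$ gives Eq. 14.

In part 1, Prop. 3 gives $\|T^*(Y)-S\|_2=o(\|S\|_2)$ for its four maps, and hence also for the Bayes denoiser. The triangle inequality proves the claim. Part 2 follows from Eq. 14 and from Prop. 4(2) with $m=\lceil160/\sigma^2\rceil\le n$. ∎

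At $\sigma=13/\sqrt n$, the operator norm potential has relative error below $1/4$, whereas an ICNN needs $\exp(\Omega(n^{1/6}))$ units to reach $1/2$. An ICNN of polynomial size needs $\sigma=\Omega(\log^{-3}n)$.

We finally consider generative transport from Gaussian noise. Write $\mathsf W_2$ for the quadratic Wasserstein distance.

**Theorem 2.** *Let $X$ be an $n\times n$ standard Gaussian matrix, let $g$ be an ICNN with $s$ units, and let $p$ be as in Eq. 6 with $N=n^2$. Then*
$$\delta:=\frac1n\,\mathsf W_2\big(\operatorname{law}(\nabla g(X)),\operatorname{law}(ab^\top)\big)\ \ge\ \frac1{258\,p^{3/2}}-\frac3{\sqrt n}.$$

*Proof.* We may assume $\delta\le1/2$. Couple $X$ with a matrix $V$ distributed as $ab^\top$ so that $\|\nabla g(X)-V\|_2=\delta n$. Let $X'$ be a copy of $X$ independent of $(X,V)$, and set
$$W=g(X')-g(X)-\langle\nabla g(X),X'-X\rangle.$$
Convexity gives $|g(x)-g(0)|\le|x|\max\{|\nabla g(x)|,|\nabla g(0)|\}$, so every term of $W$ lies in $L^{4/3}$. Since $X'$ and $V$ are centered,
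$$-\mathbb E[W\langle X',V\rangle]=\mathbb E\langle\nabla g(X),V\rangle\ge(1-\delta)n^2\ge n^2/2.$$
Because $V$ has rank one and norm $n$,
$$\mathbb EW=\mathbb E\langle\nabla g(X),X\rangle\le\delta n^2+n\,\mathbb E\|X\|_{\rm op}\le\delta n^2+2n^{3/2}.$$
Also $0\le W\le\langle\nabla g(X')-\nabla g(X),X'-X\rangle$. Hence $\|W\|_{4/3}\le3n\,\|X'-X\|_4\le6n^2$.

By Prop. 1, Lemma 2 applies with $\xi=X'$ and $\zeta=(X,V)$. It gives
$$n^2/2\le p^{3/2}\big(129\,(\delta n^2+2n^{3/2})+6\big).$$
Rearranging completes the proof. ∎

By Brenier's theorem [3], some convex potential achieves $\delta=0$.

## 5 Conclusion

We have shown that enforcing convexity through the architecture can remove nearly all the statistical power of convex potentials. The multipliers of the lifted network give a short certificate of monotonicity. For hypercontractive signals, any denoiser with such a certificate gains at most a polylogarithmic factor more than the Wiener filter. On rank-one matrices, this separates ICNNs of any depth from a convex quartic and from an unconstrained network with one hidden layer. Since the bounds hold for every choice of weights, neither more data nor better training can close the gap.

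The results are asymptotic, and we have not optimized the constants. The exponent of $1/\sigma$ in Cor. 2(2) is determined only to lie between $1/3$ and $2$. Thm. 1 gives no useful bound for very sparse signals, where $K$ is large and coordinatewise thresholding succeeds. It also does not cover compositions of several ICNN gradients, which need not be monotone.

## References

[1] B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

[2] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 2015.

[3] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 1991.

[4] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 2016.

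[5] V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 2013.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[7] Z. Fang, S. Buchanan, and J. Sulam. What's in a prior? Learned proximal networks for inverse problems. *ICLR*, 2024.

[8] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research*, 2021.

[9] A. Gagneux, M. Massias, E. Soubies, and R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? *Journal of Mathematical Imaging and Vision*, 2025.

[10] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[11] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[12] C.-W. Huang, R. T. Q. Chen, C. Tsirigotis, and A. Courville. Convex potential flows: universal probability distributions with optimal transport and convex optimization. *ICLR*, 2021.

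[13] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[14] A. Korotin, L. Li, A. Genevay, J. Solomon, A. Filippov, and E. Burnaev. Do neural optimal transport solvers work? A continuous Wasserstein-2 benchmark. *NeurIPS*, 2021.

[15] A. Makkuva, A. Taghvaei, S. Oh, and J. D. Lee. Optimal transport mapping via input convex neural networks. *ICML*, 2020.

[16] S. Mukherjee, S. Dittmer, Z. Shumaylov, S. Lunz, O. Öktem, and C.-B. Schönlieb. Learned convex regularizers for inverse problems. arXiv:2008.02839, 2020.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] Y. S. Soh and V. Chandrasekaran. Learning semidefinite regularizers. *Foundations of Computational Mathematics*, 2019.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.

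[21] Z. Zhang and M. Brand. Convergent block coordinate descent for training Tikhonov regularized deep neural networks. *NeurIPS*, 2017.
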